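# Parallel Tempering With a Deflated Gaussian Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational parallel tempering connects a posterior to a Gaussian reference fitted by moment matching. Its efficiency is measured by the global communication barrier (GCB), and it is nearly ideal when the posterior is nearly normal. In this work we ask what a Gaussian reference can guarantee when the posterior is only log-concave, and whether moment matching attains that guarantee. We show that in dimension $d$ the worst-case GCB of the best Gaussian reference has order exactly $\sqrt d\,\log\log d$. Neither Kullback–Leibler (KL) minimizer attains this rate: the worst case has order $d$ for the forward KL and is infinite for the reverse KL. The optimal rate is recovered by matching moments and then dividing the covariance by a constant multiple of $\log d$. More generally, dividing by $t\ge1$ gives a worst-case GCB of order $\sqrt d\log(et)+d\,e^{-\Theta(t)}$. The upper bounds involve no smoothness constant or condition number, tolerate estimated moments, and extend to a class of multimodal targets.

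## 1 Introduction

Parallel tempering (PT) samples from a target $\pi_1$ by passing states along a path of distributions that begins at a tractable reference $q$. For non-reversible PT with efficient local exploration and a fine schedule, reference draws reach the target at rate $1/(2+2\Lambda)$, where $\Lambda=\Lambda(q,\pi_1)$ is the *global communication barrier* (GCB) [2]. Surjanovic et al. [1] reduce the GCB by tuning $q$ within a variational family. They minimize the forward divergence $\mathrm{KL}(\pi_1\|q)$, which for Gaussians means matching the mean and covariance. In regular models of fixed dimension, they prove that this choice achieves the maximal restart rate as the amount of data grows.

That result concerns targets that the Gaussian family eventually fits perfectly. When the fit is imperfect, two questions remain. How large a barrier must a Gaussian reference leave? And is the moment-matched Gaussian the right one to use? Log-concave targets are a natural test, because they have no separated modes and their first two moments describe their location and scale well.

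In this work, we answer both questions for log-concave targets on $\mathbb R^d$, up to universal constants. Write $\mu$ and $\Sigma$ for the mean and covariance of the target.

| Gaussian reference | Order of the worst-case GCB |
|---|---|
| Reverse KL minimizer | $\infty$ |
| Forward KL minimizer, $\mathcal N(\mu,\Sigma)$ | $d$ |
| Deflated reference, $\mathcal N(\mu,\Sigma/(C\log d))$ | $\sqrt d\,\log\log d$ |
| Best Gaussian for each target | $\sqrt d\,\log\log d$ |

Moment matching fails on targets whose log density drops steeply at a boundary, which we call a *wall*. The matched Gaussian puts mass beyond the walls, and the annealing path removes it one thin layer at a time. This happens for the logarithms of $d$ independent Gamma variables with shape $1/d$ (Proposition 3.1). Shrinking the reference pulls it inside the walls, but the path must then expand it again. Theorem 3.5 quantifies this trade-off, and Theorem 3.6 shows that no other mean and covariance improve on the resulting worst-case rate.

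**Related work.** The general upper bound in [1] passes through the symmetric KL divergence, which is unbounded over log-concave targets even for $d=1$. Scaling of order $\sqrt d$ is known for products of a fixed reference–target pair [2, 3]. Syed et al. [4] improve PT by changing the path, whereas we keep the linear path. Annealing methods for log-concave sampling [5, 6, 7] use $\sqrt d$ stages up to logarithmic factors, on purpose-built paths. Gaussian cooling [6, 7] already starts from a narrow Gaussian, of variance about $1/d$. Our results identify $1/\log d$ as the scale that suffices on the linear path, and supply a matching lower bound. Obtaining a square-root schedule length from convexity of the log partition function is an idea of [8]. Our hard targets make the linear path imitate nested sampling [9].

The geometric part of the proof uses Eldan's stochastic localization [10]. It builds on the heat-flow comparison of Bizeul and Klartag [11], a test function in the style of Guan [12], and Letwin's third-moment bound [13]. The resulting inequality (Theorem 3.3) interpolates between the slicing theorem [14] and the optimal bound on the Gaussian mean of the gauge of an isotropic convex body [11, 15]. Those two endpoints are known. To our knowledge the range between them is new.

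## 2 Background

Let $q$ and $\pi_1$ be positive densities on $\mathbb R^d$. The linear annealing path is $\pi_\beta\propto q^{1-\beta}\pi_1^\beta$ for $\beta\in[0,1]$, and $\mathbb E_\beta$ denotes expectation under $\pi_\beta$. With $\ell=\log(\pi_1/q)$, the local and global barriers are
$$
\lambda(\beta)=\tfrac12\,\mathbb E|\ell(X_\beta)-\ell(X'_\beta)|,\qquad
\Lambda(q,\pi_1)=\int_0^1\lambda(\beta)\,d\beta,
$$
where $X_\beta,X_\beta'$ are independent draws from $\pi_\beta$. Both barriers are unchanged when one invertible affine map is applied to $q$ and $\pi_1$.

The reference is *PT-suitable* if $|\ell|^3$ is integrable under $q$ and $\pi_1$ [1]. For such a reference, and under efficient local exploration, a schedule with swap rejection rates $r_0,\dots,r_{N-1}$ has restart rate
$$
\tau=\Big(2+2\sum_{n=0}^{N-1}\frac{r_n}{1-r_n}\Big)^{-1},\tag{1}
$$
which tends to $1/(2+2\Lambda)$ as the schedule is refined [2]. Our theorems concern $\Lambda$ itself. Efficient local exploration is needed only to translate them into restart rates.

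Let $\mathcal Q$ be the family of nondegenerate Gaussians on $\mathbb R^d$. Let $\mathcal P_d$ be the set of positive log-concave densities for which every member of $\mathcal Q$ is PT-suitable. The upper bounds below do not use suitability. We write $G\sim\mathcal N(0,I_d)$ and $Z\sim\mathcal N(0,1)$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 3 Parallel tempering with a deflated reference

For a target with mean $\mu$ and covariance $\Sigma$, define the *deflated references*
$$
q_t=\mathcal N(\mu,\Sigma/t),\qquad t\ge1 .
$$
The forward KL minimizer is $q_1$. To see why one might take $t>1$, consider two families in $\mathcal P_d$, indexed by a steepness $M\ge1$:
$$
\pi^{\rm Gam}_M(x)\propto\prod_{i=1}^d\exp\big(x_i-e^{Mx_i}\big),\qquad
\pi^{\rm Poi}_M(x)\propto\prod_{i=1}^d\exp\big(-e^{M(x_i-1)}-e^{-M(x_i+1)}\big).
$$
Under the first, the $Mx_i$ are logarithms of independent Gamma variables with shape $1/M$. The second is the flat-prior posterior of a Poisson regression with $2d$ zero counts. Both are products, so diagonal and full moment matching agree on them.

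**Proposition 3.1 (GCB of the KL minimizers).**

1. For every $d$ and all sufficiently large $M$, $\Lambda(q_1,\pi_M^{\rm Gam})\ge0.17\,d$.
2. For all sufficiently large $d$, the choice $M=d$ already gives $\Lambda(q_1,\pi_d^{\rm Gam})\ge c\,d$.
3. For every $d$, if $q^{\rm rev}_M$ minimizes $\mathrm{KL}(q\|\pi_M^{\rm Poi})$ over $\mathcal Q$, then $\Lambda(q_M^{\rm rev},\pi_M^{\rm Poi})\to\infty$ as $M\to\infty$.

In these examples the forward KL minimizer is too wide and the reverse KL minimizer is too narrow. The rest of this section locates the right scale between them. All proofs are in the appendices.

### 3.1 Annealing paths from a Gaussian reference

We first bound the GCB by one term for each kind of error. No convexity is required.

**Theorem 3.2 (GCB of a Gaussian reference).** Let $\pi_1$ be a bounded positive density with finite second moments, and let $q=\mathcal N(m,S)$. Set $a=1/(4\sqrt d)$ and
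$$
H=-\log\mathbb E_q\Big[\Big(\frac{\pi_1(X)}{\sup\pi_1}\Big)^{a}\Big],\qquad
R=\max\Big\{1,\ \frac1d\,\mathbb E_1\big[(X-m)^\top S^{-1}(X-m)\big]\Big\}.
$$
Then
$$
\Lambda(q,\pi_1)\le5H+2\sqrt d\,\log(eR).
$$

The term $H$ penalizes reference mass where the target is negligible, and $R$ penalizes a reference that is too narrow. Unlike the symmetric KL divergence, $H$ can stay small however steep the walls are. It is $O(\sqrt d)$ as soon as $q$ gives probability $e^{-O(\sqrt d)}$ to a set on which $\pi_1\ge e^{-O(d)}\sup\pi_1$.

### 3.2 A Gaussian comparison inequality

To control $H$ from moments alone, we need to know how much of a narrow Gaussian fits inside an arbitrary log-concave distribution.

**Theorem 3.3 (Gaussian comparison).** Let $t>0$, and let $X$ be a centered log-concave vector in $\mathbb R^d$ with $\operatorname{Cov}(X)\succeq tI$. For every convex $\Psi:\mathbb R^d\to[0,\infty)$,
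$$
-\log\mathbb E\,e^{-\Psi(G)}\le\mathbb E\,\Psi(X)+\frac{d}{e^{c_0t}-1},\qquad c_0=2^{-20}.
$$

For a geometric reading, let $K$ be a convex body whose uniform law has mean zero and identity covariance. Take $X$ uniform on $rK$ and $\Psi=k\operatorname{dist}(\cdot,rK)$, and let $k\to\infty$. This gives
$$
\mathbb P(G\in rK)\ge\exp\big(-Cd\,e^{-cr^2}\big),\qquad r\ge1.
$$
The cube shows that this form is optimal. The cases $r=1$ and $r\asymp\sqrt{\log d}$ are the two known endpoints mentioned in Section 1.

### 3.3 Deflating the reference

Combining the two theorems gives our main upper bound. We state it so that it covers inexact moments and departures from log-concavity.

**Theorem 3.4 (GCB of a deflated reference).** Let $\rho$ be a positive log-concave density with mean $\mu$ and covariance $\Sigma$. Let $\pi_1\propto\rho\,e^{-W}$, where $W$ is measurable and $0\le W\le\omega$. Suppose that $q=\mathcal N(m,S)$ satisfies, for some $t\ge1$,
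$$
S\preceq\Sigma/t,\qquad|\Sigma^{-1/2}(m-\mu)|\le1/20 .
$$
Then, with $R$ as in Theorem 3.2,
$$
\Lambda(q,\pi_1)\le6\sqrt d\,\log(eR)+\frac{2\omega}{\sqrt d}+Cd\,e^{-ct}.
$$

A perturbation with $\omega=O(d)$ can create many deep modes. It leaves the order of the bound unchanged, provided $R$ keeps its order. For log-concave targets, the dependence on $t$ is sharp up to the constant in the exponent.

**Theorem 3.5 (Worst-case GCB as a function of deflation).** For all $d\ge1$ and $t\ge1$,
$$
c\big(\sqrt d\log(et)+d\,e^{-t}\big)\le\sup_{\pi_1\in\mathcal P_d}\Lambda(q_t,\pi_1)\le C\big(\sqrt d\log(et)+d\,e^{-ct}\big).
$$
In particular, the worst-case GCB of moment matching has order $d$.

### 3.4 Optimality among Gaussian references

The family $(q_t)$ uses only two moments of the target. One might hope to do better by minimizing the GCB directly over all of $\mathcal Q$. In the worst case, this gains at most a constant factor.

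**Theorem 3.6 (Minimax GCB).** For all $d\ge3$,
$$
c\sqrt d\,\log\log d\le\sup_{\pi_1\in\mathcal P_d}\ \inf_{q\in\mathcal Q}\Lambda(q,\pi_1)\le C\sqrt d\,\log\log d .
$$
The upper bound holds for $q_t$ with $t=C\log d$.

The iterated logarithm arises as follows. To avoid the $2d$ walls of $\pi^{\rm Poi}_M$, a Gaussian needs conditional variances of order at most $1/\log d$ in most coordinates. It then has an entropy deficit of order at least $d\log\log d$. Along a log-concave path, one unit of barrier changes the entropy by only $O(\sqrt d)$.

### 3.5 Tuning the deflated reference

Deflation is a gradient-free change to the reference update of [1]. Suppose the target is log-concave, and a tuning round returns estimates satisfying
$$
\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma,\qquad|\Sigma^{-1/2}(\hat\mu-\mu)|\le1/20.
$$
Theorem 3.4 applies to $\mathcal N(\hat\mu,\hat\Sigma/(2t))$ with $R\le5t$. Estimates of constant accuracy therefore suffice for the minimax rate.

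For a diagonal reference, take $S=\kappa\operatorname{diag}(\Sigma)/t$ and $m=\mu$, where $\kappa$ is the smallest eigenvalue of the correlation matrix. The theorem then applies with $R=t/\kappa$.

The guarantee also holds with finitely many chains. Split the path into $N=\lfloor4\Lambda\rfloor+1$ pieces of equal barrier. The rejection rate between neighbours $\nu,\nu'$ is
$$
\mathrm{TV}(\nu\otimes\nu',\nu'\otimes\nu)\le2\,\mathrm{TV}(\nu,\nu')\le\tfrac12
$$
by Lemma A.1. Hence (1) gives $\tau\ge1/(2+2N)$ with $N=O(\sqrt d\log\log d)$.

Deflation is harmful when the target is nearly Gaussian. The best member of the grid $t=1,2,4,\dots,O(\log d)$ has the minimax guarantee and is never worse than moment matching. The rejection rates that PT already records can be used to compare the members empirically.

## 4 Conclusion

This paper determined the barrier that a Gaussian reference must leave on log-concave targets. Moment matching can exceed the optimum by a factor of order $\sqrt d/\log\log d$, and a logarithmic deflation of its covariance restores the optimal worst-case rate. The results do not address the cost of local exploration, and we report no experiments. The constants are far from optimized and should not be read as tuning values. Two open questions are the leading constant in Theorem 3.6, and whether a comparably simple non-Gaussian family removes the factor $\log\log d$.

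## References

[1] N. Surjanovic, S. Syed, A. Bouchard-Côté, T. Campbell. Parallel tempering with a variational reference. *NeurIPS*, 2022. arXiv:2206.00080.

[2] S. Syed, A. Bouchard-Côté, G. Deligiannidis, A. Doucet. Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. *JRSS B*, 2022.

[3] N. Surjanovic, S. Syed, A. Bouchard-Côté, T. Campbell. Uniform ergodicity of parallel tempering with efficient local exploration. arXiv:2405.11384.

[4] S. Syed, V. Romaniello, T. Campbell, A. Bouchard-Côté. Parallel tempering on optimized paths. *ICML*, 2021.

[5] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

[6] B. Cousins, S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.*, 2018.

[7] Y. Kook, S. Vempala. Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start. arXiv:2609.15884.

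[8] D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM*, 2009.

[9] J. Skilling. Nested sampling for general Bayesian computation. *Bayesian Analysis*, 2006.

[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[11] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

[12] Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075.

[13] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

[14] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044.

[15] P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458.

[16] S. Bobkov, M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory*, 2011.

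[17] M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.

[18] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[19] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

## A Preliminary results

### A.1 Facts about log-concave distributions

Write $h(\nu)=-\int\nu\log\nu$. We use Prékopa's theorem that marginals and convolutions preserve log-concavity, together with the following results.

**(F1)** [16, 17] If $X$ has a log-concave density $\rho$ on $\mathbb R^d$, then $\mathbb E\log(\sup\rho/\rho(X))\le d$ and $\operatorname{Var}(\log\rho(X))\le d$.

**(F2)** [18, Section 5] A real log-concave variable $\xi$ with standard deviation $\sigma$ has density at most $1/\sigma$, and $\mathbb P(\xi\ge\mathbb E\xi)\ge1/e$. Consequently its entropy lies between $\log\sigma$ and $\log\sigma+\frac12\log(2\pi e)$.

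**(F3)** [13, Theorem 1.2 and proof of Theorem 1.1] If $X$ is log-concave with mean zero and identity covariance, then for each $i$,
$$
\sum_{j,k}(\mathbb E X_iX_jX_k)^2\le8.
$$

**(F4)** [10; 11, Section 2] Let $\nu$ be a compactly supported log-concave law with mean zero and identity covariance. There are a Brownian motion $(B_u)$ and adapted random log-concave laws $(\nu_u)_{u\ge0}$, equivalent to $\nu$, with $\nu_0=\nu$ and $\mathbb E\nu_u=\nu$. Their means $b_u$ and covariances $A_u\succ0$ satisfy
$$
db_u=A_u\,dB_u,\qquad dA_u=\sum_k\Xi_{k,u}\,dB_u^k-A_u^2\,du,
$$
where $\Xi_{k,u}=\int(x-b_u)_k(x-b_u)(x-b_u)^\top d\nu_u$. All these coefficients are bounded.

Theorem 3.6 does not need the full strength of (F3). The earlier bound with $C\log d$ in place of $8$, which follows from [19], gives the same rate by the same proof with $t=C\log^2d$.

### A.2 Total variation and entropy along the path

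The first lemma is standard; compare [3, Appendix A].

**Lemma A.1.** For $0\le\beta<\beta'\le1$, $\mathrm{TV}(\pi_\beta,\pi_{\beta'})\le\int_\beta^{\beta'}\lambda$.

*Proof.* On $(0,1)$ we have $\partial_\beta\pi_\beta=(\ell-\mathbb E_\beta\ell)\pi_\beta$. By Jensen's inequality, $\frac12\int|\partial_\beta\pi_\beta|\le\lambda(\beta)$. Integrate in $\beta$. The path is continuous in $L^1$ at its endpoints because $q^{1-\beta}\pi_1^\beta\le q+\pi_1$. ∎

**Lemma A.2.** If $\nu,\nu'$ are log-concave densities on $\mathbb R^d$ with $\mathrm{TV}(\nu,\nu')\le\frac12$, then $|h(\nu)-h(\nu')|\le9\sqrt d$. Hence, for log-concave $q$ and $\pi_1$,
$$
|h(q)-h(\pi_1)|\le9\sqrt d\,\big(2\Lambda(q,\pi_1)+1\big).\tag{2}
$$

*Proof.* Suppose $\Delta=h(\nu')-h(\nu)\ge0$, and set
$$
E=\{\log\nu\ge-h(\nu)-4\sqrt d\},\qquad E'=\{\log\nu'\le-h(\nu')+4\sqrt d\}.
$$
By (F1) and Chebyshev's inequality, $\nu(E^c)$ and $\nu'(E'^c)$ are at most $1/16$. On $E\cap E'$ we have $\nu'\le e^{8\sqrt d-\Delta}\nu$. Therefore
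$$
\tfrac12\le\int\min(\nu,\nu')\le\tfrac18+e^{8\sqrt d-\Delta},
$$
so $\Delta\le8\sqrt d+\log(8/3)\le9\sqrt d$.

For (2), assume $\Lambda<\infty$ and split the path into $\lfloor2\Lambda\rfloor+1$ pieces of barrier at most $1/2$. Every $\pi_\beta$ is log-concave, so Lemma A.1 and the first claim apply to each piece. ∎

## B Proof of Theorem 3.2

The quantities $\Lambda$, $H$ and $R$ are affine invariant, so assume $q=\mathcal N(0,I)$. Put
$$
Q(x)=\tfrac12|x|^2,\qquad U=\log\frac{\sup\pi_1}{\pi_1}\ge0,\qquad L=Q-U,\qquad F(\beta)=\log\mathbb E_qe^{\beta L}.
$$
The functions $L$ and $\ell$ differ by a constant. The function $F$ is convex and continuous on $[0,1]$, with $F(0)=0$. On $(0,1)$ it is smooth, with $F'=\mathbb E_\beta L$ and $F''=\operatorname{Var}_\beta L$. Since $Q,U\ge0$,
$$
F(\beta)\ge\log\mathbb E_qe^{-aU}=-H\qquad(0\le\beta\le a).\tag{3}
$$

**The segment $[0,a]$.** Fix $0<\beta\le a$, and note that $a\le1/4$. By (3),
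$$
\mathrm{KL}(\pi_\beta\|q)=\beta F'(\beta)-F(\beta)\le\tfrac14\mathbb E_\beta Q+H.
$$
The Gibbs variational inequality gives
$$
\tfrac12\mathbb E_\beta Q\le\mathrm{KL}(\pi_\beta\|q)+\log\mathbb E_qe^{Q/2}=\mathrm{KL}(\pi_\beta\|q)+\tfrac d2\log2 .
$$
The moment $\mathbb E_\beta Q$ is finite because $\pi_1$ is bounded. It follows that $\mathbb E_\beta Q\le4H+2d$.

For independent $X,X'\sim\pi_\beta$, the inequalities $L\le Q$ and $Q\ge0$ give
$$
\lambda(\beta)=\mathbb E\max\{L(X),L(X')\}-\mathbb E_\beta L\le2\,\mathbb E_\beta Q-F'(\beta).
$$
Integrating and using (3),
$$
\int_0^a\lambda\le2a(4H+2d)-F(a)\le3H+\sqrt d.\tag{4}
$$

**The segment $[a,1]$.** Nonnegativity of $\mathrm{KL}(\pi_1\|\mathcal N(0,RI))$ gives $\log\sup\pi_1\ge-\frac d2\log(2\pi eR)$. Hence
$$
F(1)=-\tfrac d2\log(2\pi)-\log\sup\pi_1\le\tfrac d2\log(eR).
$$
For $a<b<1$, Jensen's inequality gives
$$
F(b)-F(1)=\log\mathbb E_1e^{-(1-b)L}\ge-(1-b)\,\mathbb E_1Q.
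$$
By convexity, $F'(b)\le\mathbb E_1Q\le dR/2$.

Let $w(\beta)=1-\beta+1/R$, so that $(wF'+F)'=wF''$. Convexity bounds the two boundary terms:
$$
w(b)F'(b)+F(b)\le F(1)+\frac{F'(b)}R\le d\log(eR),
$$
$$
w(a)F'(a)+F(a)\ge\Big(1+\frac1R\Big)\frac{F(a)}a\ge-8H\sqrt d .
$$
Letting $b\to1$ yields $\int_a^1wF''\le d\log(eR)+8H\sqrt d$.

We also have $\int_a^1w^{-1}\le\log(1+R)\le\log(eR)$ and $\lambda\le\sqrt{F''/2}$. With $y=\sqrt d\log(eR)$, the Cauchy–Schwarz inequality gives
$$
\int_a^1\lambda\le\sqrt{\tfrac12y^2+4Hy}\le y+2H.
$$
Adding (4) and using $\sqrt d\le y$ completes the proof. ∎

## C Proof of Theorem 3.3

The argument of [11] compares the martingale $b_u$ with a Brownian motion for as long as all eigenvalues of $A_u$ stay large. We continue beyond that time and pay a bounded price for each small eigenvalue.

### C.1 Counting small eigenvalues

**Lemma C.1.** In the setting of (F4), let $J_u$ be the number of eigenvalues of $A_u$ that are at most $1/2$. For all $u>0$,
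$$
\mathbb EJ_u\le2d\,e^{-1/(4000u)}.
$$

*Proof.* Fix $p\ge1$. Let $f$ be the convex $C^2$ function determined by
$$
f(x)=\cosh(p(x-1))\quad(x\le2),\qquad f''(x)=p^2\cosh(p)\,(3-x)_+\quad(x\ge2).
$$
Write $f'[x,y]=(f'(x)-f'(y))/(x-y)$, with $f'[x,x]=f''(x)$. We first show that
$$
xyz\,f'[x,y]\le18p^2\big(f(x)+f(y)+f(z)\big)\qquad(x,y,z>0).\tag{5}
$$

Put $g(x)=f(\min\{x,2\})$ and $\bar g=\max\{g(x),g(y)\}$. Then $g\le f$ and $\bar g\le\cosh p$. Between $x$ and $y$ we have $f''\le p^2\bar g$, and $f''$ vanishes beyond $3$. Assume $x\ge y$. There are three cases.

- If $y\ge3$, then $f'[x,y]=0$.
- If $x\le3$, then $xy\le9$ and $f'[x,y]\le p^2\bar g$.
- If $y<3<x$, then $f'[x,y]\le p^2\bar g\,(3-y)/(x-y)$, and $x(3-y)/(x-y)\le3$.

In each case $xy\,f'[x,y]\le9p^2\bar g$. If $z\le2$, then $z\bar g\le2(f(x)+f(y))$. If $z>2$, then
$$
f(z)\ge\cosh p+p\sinh(p)\,(z-2)\ge\tfrac z2\cosh p,
$$
so $z\bar g\le2f(z)$. This proves (5).

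At a symmetric matrix $A$ with eigenvalues $\alpha_i$, the second derivative of $\operatorname{tr}f(A)$ in a symmetric direction $D$ is $\sum_{i,j}f'[\alpha_i,\alpha_j]D_{ij}^2$ in an eigenbasis. This is the Daleckii–Krein formula. It extends from polynomials to $C^2$ functions by approximation, which also shows that $\operatorname{tr}f$ is $C^2$.

Work in an eigenbasis of $A_u$. Let $T_{ijk}$ be the third moments of $A_u^{-1/2}(x-b_u)$ under $\nu_u$, so that $(\Xi_{k,u})_{ij}=\sqrt{\alpha_i\alpha_j\alpha_k}\,T_{ijk}$. By Itô's formula, the drift of $\operatorname{tr}f(A_u)$ is
$$
\frac12\sum_{i,j,k}T_{ijk}^2\,\alpha_i\alpha_j\alpha_k\,f'[\alpha_i,\alpha_j]-\sum_i\alpha_i^2f'(\alpha_i).
$$
By (5), the symmetry of $T$, and (F3), the first term is at most $216p^2\operatorname{tr}f(A_u)$. The second term, including its sign, is at most $p\operatorname{tr}f(A_u)$, because $f'\ge0$ on $[1,\infty)$ and $|f'|\le pf$ on $[0,1]$. Since $\operatorname{tr}f(A_0)=d$, Grönwall's inequality gives
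$$
\mathbb E\operatorname{tr}f(A_u)\le d\,e^{217p^2u}.
$$

Each eigenvalue counted by $J_u$ contributes at least $\frac12e^{p/2}$ to the trace. Thus $\mathbb EJ_u\le2d\exp(217p^2u-p/2)$. If $u\le1/1000$, take $p=1/(1000u)$. Otherwise the claimed bound exceeds $d$ and is trivial. ∎

### C.2 Comparison along the heat flow

Let $\Psi\ge0$ be convex and Lipschitz. For $s>0$, define
$$
\Phi_s(x)=-\log\mathbb E\,e^{-\Psi(x+\sqrt s\,G)}.
$$
This function is smooth, has Lipschitz constant at most that of $\Psi$, and satisfies
$$
\partial_s\Phi_s=\tfrac12\Delta\Phi_s-\tfrac12|\nabla\Phi_s|^2,\qquad0\preceq\nabla^2\Phi_s\preceq I/s.\tag{6}
$$
The identity is the heat equation for $e^{-\Phi_s}$. The lower Hessian bound is Prékopa's theorem. The upper bound holds because $I/s-\nabla^2\Phi_s(x)$ equals $s^{-2}$ times the covariance of the density proportional to $e^{-\Psi(y)-|y-x|^2/(2s)}$.

**Lemma C.2.** Let $s,\theta>0$. Let $Y$ be centered, compactly supported and log-concave, with covariance $\Gamma\succeq\theta sI$. For every $x$,
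$$
\Phi_{2s}(x)\le\mathbb E\,\Phi_s(x+Y)+d\,e^{-\theta/16000}.
$$

*Proof.* Apply (F4) to the law of $\Gamma^{-1/2}Y$. Put $v=\theta s/4$ and consider
$$
\zeta_u=\Phi_{2s-vu}(x+\Gamma^{1/2}b_u),\qquad0\le u\le4/\theta .
$$
By Itô's formula and (6), the drift of $\zeta_u$ is at least
$$
\tfrac12\operatorname{tr}\big[(D_u-vI)\,\nabla^2\Phi_{2s-vu}\big],\qquad D_u=\Gamma^{1/2}A_u^2\Gamma^{1/2}.
$$
The matrix $D_u$ has the same eigenvalues as $A_u\Gamma A_u\succeq4vA_u^2$. Hence at most $J_u$ of its eigenvalues lie below $v$, and all are nonnegative. The Hessian lies between $0$ and $I/s$. Evaluating the trace in an eigenbasis of $D_u$ shows that the drift is at least $-vJ_u/(2s)=-\theta J_u/8$.

The stochastic integral has a bounded integrand, so it has mean zero. By Lemma C.1,
$$
\Phi_{2s}(x)=\zeta_0\le\mathbb E\zeta_{4/\theta}+\frac\theta8\int_0^{4/\theta}\mathbb EJ_u\,du\le\mathbb E\zeta_{4/\theta}+d\,e^{-\theta/16000}.
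$$
Finally, convexity of $\Phi_s$ and $\mathbb E\nu_u=\nu$ give $\mathbb E\zeta_{4/\theta}\le\mathbb E\Phi_s(x+Y)$. ∎

### C.3 Completing the proof

First suppose that $\Psi$ is Lipschitz and $X$ has compact support. Let $X_1,X_2,\dots$ be independent copies of $X$. Set $\epsilon_j=\frac14(4/5)^j$, so that $\sum_{j\ge1}\epsilon_j=1$. Lemma C.2 applies to $Y=\epsilon_jX_j$ with $s=2^{-j}$ and
$$
\theta=2^j\epsilon_j^2t=\frac t{16}\Big(\frac{32}{25}\Big)^j\ge\frac{tj}{64}.
$$
Apply it successively for $j=1,\dots,n$. Since $64\cdot16000\le2^{20}$,
$$
\Phi_1(0)\le\mathbb E\,\Phi_{2^{-n}}\Big(\sum_{j\le n}\epsilon_jX_j\Big)+d\sum_{j\ge1}e^{-c_0tj}.
$$
Jensen's inequality gives $\Phi_s\le\Psi+\operatorname{Lip}(\Psi)\sqrt{sd}$. Convexity, together with $\Psi(0)\le\mathbb E\Psi(X)$, gives $\mathbb E\Psi(\sum_{j\le n}\epsilon_jX_j)\le\mathbb E\Psi(X)$. Letting $n\to\infty$ proves the theorem in this case.

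For general $X$, condition on $\{|X|\le n\}$ and apply an affine map that restores the mean and covariance. These maps can be chosen to tend to the identity, so expectations of Lipschitz functions converge.

For general $\Psi$, use the nonnegative convex Lipschitz functions $\Psi_k(x)=\inf_y\{\Psi(y)+k|x-y|\}$, which increase to $\Psi$. We have $\mathbb E\Psi_k(X)\le\mathbb E\Psi(X)$, and $\mathbb Ee^{-\Psi_k(G)}\to\mathbb Ee^{-\Psi(G)}$ by dominated convergence. ∎

## D Proof of Theorem 3.4

Let $X\sim\rho$ and $V=\log(\sup\rho/\rho)$. The function $V$ is convex and nonnegative, and $\mathbb EV(X)\le d$ by (F1).

Put $z=2m-\mu$, so that $|\Sigma^{-1/2}(z-\mu)|\le1/10$. By convexity, $V\ge V(z)$ on some half-space with $z$ on its boundary. Applying (F2) to the corresponding marginal shows that this half-space has probability at least $1/e-1/10>1/4$. Hence $V(z)\le4d$.

Apply Theorem 3.3 to the vector $Y=\frac12S^{-1/2}(X-\mu)$ and the function $\Psi(y)=aV(m+S^{1/2}y)$. We have $\operatorname{Cov}(Y)\succeq(t/4)I$ and
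$$
\mathbb E\Psi(Y)=a\,\mathbb E\,V\Big(\frac{X+z}2\Big)\le\tfrac52ad=\tfrac58\sqrt d .
$$
Since $\log(\sup\pi_1/\pi_1)\le V+\omega$, we obtain
$$
H\le\tfrac58\sqrt d+\frac{\omega}{4\sqrt d}+\frac d{e^{c_0t/4}-1}.
$$
For $t\ge1$ the last term is at most $Cd\,e^{-ct}$. The result follows from Theorem 3.2. ∎

## E Lower bounds on the GCB

### E.1 Targets with steep walls

**Lemma E.1.** Let $g_1,\dots,g_k$ be nonconstant affine functions, and put $K_r=\{\max_ig_i\le r\}$. Suppose $K_0$ has nonempty interior. For a fixed $v\in\mathbb R^d$, suppose that
$$
\pi^{(M)}(x)\propto\exp\Big(v^\top x-\sum_ie^{Mg_i(x)}\Big)
$$
defines a density for each $M\ge1$. Let $q^{(M)}$ be Gaussians whose parameters converge to those of some $q\in\mathcal Q$ along a sequence $M\to\infty$. Along that sequence,
$$
\liminf\Lambda(q^{(M)},\pi^{(M)})\ge-\log q(K_0).
$$

*Proof.* Fix $r>0$ and take $\beta=e^{-Mr}$. The annealed density is proportional to
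$$
\tilde q^{(M)}(x)\exp\Big(-\sum_ie^{M(g_i(x)-r)}\Big),
$$
where $\tilde q^{(M)}\propto(q^{(M)})^{1-\beta}e^{\beta v^\top x}$ is a Gaussian density that converges to $q$ in $L^1$. The second factor is at most $1$ and converges almost everywhere to $\mathbf 1_{K_r}$. The annealed law therefore converges in total variation to $q(\cdot\mid K_r)$.

The map $r\mapsto q(K_r)$ is continuous and increases to $1$. Given $0<T<-\log q(K_0)$ and $n\ge2$, choose $r_1>\dots>r_n>0$ with $q(K_{r_j})=e^{-jT/n}$. Consecutive conditional laws are at total variation distance $1-e^{-T/n}$. By Lemma A.1, the limit inferior is at least $(n-1)(1-e^{-T/n})$. Let $n\to\infty$, and then let $T\uparrow-\log q(K_0)$. ∎

Both families of Section 3 have this form, and dominated convergence gives their limits as $M\to\infty$.

- Under $\pi_M^{\rm Gam}$, each coordinate has mean tending to $-1$ and variance tending to $1$.
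- The target $\pi_M^{\rm Poi}$ is centered, its covariance tends to $I/3$, and its normalizing constant tends to $2^d$. For large $M$ its density is therefore at most $1$, so $h(\pi_M^{\rm Poi})\ge0$.

Applying Lemma E.1 with $K_0=(-\infty,0]^d$ and $q=\mathcal N(-\mathbf 1,I/t)$ gives
$$
\liminf_{M\to\infty}\Lambda(q_t,\pi_M^{\rm Gam})\ge-d\log\mathbb P(Z\le\sqrt t).\tag{7}
$$

### E.2 Proof of Proposition 3.1

*Part 1.* Take $t=1$ in (7), and note that $-\log\mathbb P(Z\le1)>0.172$.

*Part 2.* Let $M=d$, $r\in[1,2]$ and $\beta=e^{-dr}$. Under $\pi_\beta$ the coordinates are independent, with density
$$
p_r(x)\propto\varphi_r(x)\exp\big(-e^{d(x-r)}\big).
$$
Here $\varphi_r$ is a normal density whose mean and variance tend to $-1$ and $1$ as $d\to\infty$, uniformly in $r$. For large $d$, we have $\varphi_r\le1/2$, and the normalizing constant lies in $[1/(2e),1]$. Thus $p_r(x)\le e\exp(-e^{d(x-r)})$ everywhere. Also $p_r\ge c_1$ on $[0,r]$ for a universal $c_1\in(0,1)$.

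Let $w=3/(c_1d)$, which is at most $1$ for large $d$. Then
$$
\mathbb P\big(\max_iX_i>r+1/d\big)\le e\int_1^\infty e^{-e^y}dy\le e^{-e}<\tfrac18,
$$
$$
\mathbb P\big(\max_iX_i<r-w\big)\le(1-3/d)^d<\tfrac18.
$$
So $\max_iX_i\in[r-w,r+w]$ with probability at least $3/4$. Values of $r$ spaced $3w$ apart therefore give laws at total variation distance at least $1/2$. By Lemma A.1, $\Lambda\ge\frac12\lfloor1/(3w)\rfloor\ge cd$.

*Part 3.* The target is a product, so by Hadamard's inequality the minimizer has diagonal covariance. A coordinate with law $\mathcal N(m,\sigma^2)$ contributes
$$
-\log\sigma+2\cosh(Mm)\,e^{M^2\sigma^2/2-M}
$$
to the divergence, up to a constant. At the minimum, $m=0$ and $2M^2\sigma^2e^{M^2\sigma^2/2-M}=1$, which forces $\sigma^2<2/M$. Hence $h(q_M^{\rm rev})\to-\infty$, and (2) gives the claim. ∎

### E.3 Proof of Theorem 3.5

The upper bound is Theorem 3.4 with $\omega=0$ and $R=t$.

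For the lower bound, (7) shows that the supremum is at least $d\,\mathbb P(Z>\sqrt t)\ge cd\,e^{-t}$. Next take $\pi_1=\mathcal N(0,I)$. Then $\pi_\beta$ has precision $(t-(t-1)\beta)I$, and $\ell(x)=(t-1)|x|^2/2$ up to a constant. For independent $\chi^2_d$ variables $\xi,\xi'$, direct integration gives
$$
\Lambda(q_t,\pi_1)=\tfrac14\,\mathbb E|\xi-\xi'|\,\log t\ge c\sqrt d\log t .
$$
Finally, treating $t\le2$ and $t>2$ separately,
$$
\max\{d\,e^{-t},\sqrt d\log t\}\ge c\big(\sqrt d\log(et)+d\,e^{-t}\big).
$$
∎

### E.4 Proof of Theorem 3.6

The upper bound follows from Theorem 3.5 with $t=C\log d$. For the lower bound, let
$$
\Lambda_*=\liminf_{M\to\infty}\ \inf_{q\in\mathcal Q}\Lambda(q,\pi_M^{\rm Poi}),
$$
which is finite by the upper bound. It suffices to show that $\Lambda_*\ge c\sqrt d\log\log d$. Choose a sequence $M\to\infty$ and Gaussians $q^{(M)}$ with $\Lambda(q^{(M)},\pi_M^{\rm Poi})\to\Lambda_*$.

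**A limiting reference.** By Lemma A.1, each path splits into steps of total variation at most $1/2$, and the number of steps is bounded uniformly in $M$. Project the laws at these steps onto any unit vector.

Lemma A.2 in dimension one and (F2) show that consecutive standard deviations $\sigma,\sigma'$ differ by at most a universal factor. Consecutive means differ by at most $3(\sigma+\sigma')$, since otherwise Chebyshev's inequality would give total variation at least $7/9$. The projected target has mean zero and variance tending to $1/3$.

It follows that the means, covariances and inverse covariances of the $q^{(M)}$ are bounded. Passing to a subsequence, $q^{(M)}\to q\in\mathcal Q$. Lemma E.1 and (2) now give
$$
-\log q([-1,1]^d)\le\Lambda_*,\qquad h(q)\ge-9\sqrt d\,(2\Lambda_*+1).\tag{8}
$$
The first inequality shows that $\Lambda_*>0$ for every $d$. By adjusting $c$, we may therefore assume that $d$ is large.

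**The entropy deficit.** Let $\sigma_i^2$ be the conditional variance of coordinate $i$ given the preceding coordinates under $q$. Then
$$
h(q)=\tfrac d2\log(2\pi e)+\sum_i\log\sigma_i .
$$
Put $\psi(\sigma)=-\log\mathbb P(|\sigma Z|\le1)$. This function is nonnegative and increasing, and $\psi(\sigma)\ge\log\sigma$. A normal law of given variance puts the most mass on $[-1,1]$ when it is centered. Successive conditioning and (8) therefore give
$$
\sum_i\psi(\sigma_i)\le\Lambda_*.
$$

Suppose, for a contradiction, that $\Lambda_*\le\frac1{100}\sqrt d\log\log d$. Let $\sigma_*=2/\sqrt{\log d}$. For large $d$, we have $\sigma_*<1$ and
$$
\psi(\sigma_*)\ge\mathbb P\big(|Z|>\tfrac12\sqrt{\log d}\big)\ge d^{-1/4}.
$$
So at most $\Lambda_*d^{1/4}\le d/2$ indices have $\sigma_i>\sigma_*$. Since $\log\sigma_i\le\psi(\sigma_i)$, they contribute at most $\Lambda_*$ to $\sum_i\log\sigma_i$. The remaining indices contribute at most $\frac d2\log\sigma_*$. Hence
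$$
h(q)\le2d+\Lambda_*-\tfrac14d\log\log d .
$$
Combining this with the second inequality in (8),
$$
\tfrac14d\log\log d\le2d+\Lambda_*+9\sqrt d\,(2\Lambda_*+1)\le\big(0.18+o(1)\big)\,d\log\log d,
$$
which is false for large $d$. ∎
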